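\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\dcvx}{d_{\rm cvx}}
\newcommand{\dpl}{d_{\rm pl}}
\newcommand{\demb}{d_{\rm emb}}
\DeclareMathOperator{\dist}{dist}
\title{Remarks on Embedding Dimension of Discrete Losses:\\
A Constant-versus-Linear Gap from Convex Calibration Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Embedding is a standard way to design a consistent convex surrogate for a discrete loss.
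It represents each possible prediction by one knot of a piecewise-linear loss on $\bbR^d$.
Finocchiaro, Frongillo, and Waggoner showed that a one-dimensional embedding exists whenever a one-dimensional consistent convex surrogate does, and asked how the least dimensions of these two kinds of surrogates are related in general.
In this paper, we show that no function of the latter dimension bounds the former.
For every even number $K\ge4$ of labels, we give a loss that has a consistent convex surrogate in dimension $5$, while each of its embeddings needs dimension at least $K/2$.
Since dimension $K-1$ always suffices, this gap has the largest possible order.
We also give a loss with four distinct values that has a consistent surrogate in dimension $2$ and embedding dimension $\Omega(\log K)$.
Both low-dimensional surrogates are themselves piecewise-linear.
The gap is caused by the concentration of the minimizers of an embedding at one point per prediction.
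\end{abstract}

\section{Introduction}
\label{sec:Intro}
\emph{Discrete prediction} is the choice of a \emph{report} from a finite set so as to make a given \emph{task loss} small, as formalized in Section~\ref{sec:Task}.
Classification, ordinal regression, ranking, and structured prediction are instances.
One usually learns an $\bbR^d$-valued function by minimizing a convex \emph{surrogate loss}, and then converts its values into reports.
The least $d$ for which this can be done consistently is the \emph{convex calibration dimension} of the task \citep{ramaswamy2016}.

\emph{Embeddings} \citep{finocchiaro2019,finocchiaro2024} are a general method for constructing consistent surrogates.
They assign one point of $\bbR^d$ to each report and extend the task loss from these points to a convex \emph{piecewise-linear} (\emph{PL}) function.
The least dimension in which this is possible is the \emph{embedding dimension} \citep{finocchiaro2020}.
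Embeddings have much more structure than general convex losses, so it would be useful if the embedding dimension determined the convex calibration dimension, at least roughly.
It does in dimension one, and the relation in higher dimensions was left open (see Section~\ref{sec:Policy}).

We approach this question with an observation that \citet[Section 3.3]{yamasaki2024} made for threshold methods in ordinal regression.
Under a PL loss, the learned values gather at a few knots, and distributions sent to the same knot can no longer be told apart.
Their main concern is the case with fewer such points than classes.
We show that even one point per report can be far too few.
If many distributions with the same best report share a minimizer, then, unless $d$ is large, that point is also a minimizer for distributions with a different best report.
A few additional coordinates that separate those distributions remove the difficulty.

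Section~\ref{sec:Analyses} turns these two statements into bounds.
The main result is Theorem~\ref{thm:Line}, which gives tasks with $K$ labels, convex calibration dimension at most $5$, and embedding dimension at least $K/2$.
Theorem~\ref{thm:Reject} shows that the gap is unbounded already in dimension $2$.
Section~\ref{sec:Conclusion} lists the remaining questions, and Appendix~\ref{sec:Proof} contains all the proofs.

\section{Preparation}
\subsection{Formulation of Discrete Prediction Tasks}
\label{sec:Task}
Let $[K]:=\{1,\ldots,K\}$ be the set of labels and $\Delta_{K-1}$ the set of \emph{probability mass functions} (\emph{PMFs}) on it.
A PMF $p$ stands for the conditional distribution of the label given an observation.
A task loss is a function $\ell:\calR\times[K]\to[0,\infty)$ with a finite set $\calR$ of reports.
We write
\begin{align}
  \ell(r,p):=\sum_{y=1}^K p_y\ell(r,y),\qquad H_\ell(p):=\inf_{r}\ell(r,p),
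\end{align}
and use the same notation for every other loss.
The \emph{decision region} of $r$ is the polytope $D_r:=\{p\in\Delta_{K-1}\mid \ell(r,p)=H_\ell(p)\}$.
We say that $r$ is \emph{optimal} at $p$ if $p\in D_r$, and \emph{essential} if it is the only optimal report at some $p$.\footnote{%
Our tasks may have superfluous reports, whose removal does not change $H_\ell$.
Removing one leaves the other regions unchanged, and its own region lies in that of any remaining report that is optimal at one of its relative interior points.
Hence our dimension bounds also hold under the convention that such reports are deleted.}

\subsection{Formulation of Surrogate Methods}
\subsubsection{Calibration}
A $d$-dimensional surrogate loss is a function $\phi:\bbR^d\times[K]\to[0,\infty)$ that is convex in its first argument.
It is PL (or polyhedral) if each $\phi(\cdot,y)$ is a maximum of finitely many affine functions.
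The \emph{level set} of $u\in\bbR^d$ is $\Lambda_u:=\{p\in\Delta_{K-1}\mid\phi(u,p)=H_\phi(p)\}$.
The surrogate is \emph{calibrated} for $\ell$ if there is a \emph{labeling function} $h:\bbR^d\to\calR$ such that
\begin{align}
  \inf\{\phi(u,p)\mid u\in\bbR^d,\ p\notin D_{h(u)}\}>H_\phi(p)\quad\text{for all }p\in\Delta_{K-1}.
\end{align}
Calibration is equivalent to consistency of the surrogate risk minimization \citep{tewari2007,ramaswamy2016}.
We denote by $\dcvx(\ell)$ the least dimension of a calibrated surrogate, and by $\dpl(\ell)$ the least dimension of a calibrated PL surrogate.

\subsubsection{Embedding and Multiplicity}
A surrogate $\phi$ \emph{embeds} $\ell$ \citep{finocchiaro2024} if there are a set $\calR'\subseteq\calR$ whose decision regions cover $\Delta_{K-1}$ and an injection $e:\calR'\to\bbR^d$ such that
\begin{align}
\label{eq:Embed}
  \phi(e(r),\cdot)=\ell(r,\cdot)\quad\text{and}\quad\Lambda_{e(r)}=D_r\qquad\text{for all }r\in\calR'.
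\end{align}
The embedding dimension $\demb(\ell)$ is the least dimension of a PL surrogate that embeds $\ell$.
It is known \citep{finocchiaro2019,finocchiaro2024} that
\begin{align}
\label{eq:Chain}
  \dcvx(\ell)\le\dpl(\ell)\le\demb(\ell)\le K-1.
\end{align}
We measure the concentration of minimizers by the following quantity.
\begin{definition}
A surrogate has \emph{multiplicity at most $M$} for $\ell$ if the decision region of every essential report is a union of at most $M$ of its level sets.
\end{definition}
\noindent
The set $\calR'$ contains every essential report, so an embedding has multiplicity at most $1$.
Our lower bounds use only the multiplicity.
They therefore also apply to non-PL surrogates, and to the weaker notion of embedding that drops the first condition in \eqref{eq:Embed}.

\subsection{Research Objectives of This Work and Related Works}
\label{sec:Policy}
\citet{finocchiaro2020} introduced $\demb$ and showed that a task with a one-dimensional calibrated surrogate has a one-dimensional embedding.
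For higher dimensions they gave a characterization of embeddability, a necessary condition in the form of a quadratic feasibility program, and lower bounds for the abstain loss.
In their concluding discussion, \citet{finocchiaro2024} raised the possibility that $\demb=\dcvx$ for all tasks, and left open how the two quantities are related beyond dimension one.
Our objective is to answer this question.

The usual upper bound on $\dcvx$ is the affine dimension of the loss vectors \citep{ramaswamy2016}.
For the abstain loss, \citet{ramaswamy2018} reached the much smaller dimension $\lceil\log_2K\rceil$, and their surrogate is an embedding.
The usual lower bounds are the feasible subspace bound \citep{ramaswamy2016} and its refinement by flats \citep{finocchiaro2021}.
Recently, \citet{zhang2026a,zhang2026b} obtained strong lower bounds on $\dcvx$ for the F1 and Jaccard losses.
By \eqref{eq:Chain}, such bounds apply to all three dimensions and do not separate them.
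\citet{khurana2025} studied the calibration of differentiable surrogates and constructed one-dimensional ones for all orderable tasks.
We know of no earlier result that excludes a bound on $\demb$ by a function of $\dcvx$, or even by a function of $\dpl$.

\section{Analyses}
\label{sec:Analyses}
\subsection{Concentration of Minimizers}
We first record what a shared minimizer implies.
\begin{theorem}
\label{thm:Conc}
Let $\phi$ be a $d$-dimensional surrogate loss. Then, it holds that
\begin{itemize}
\item[\rm(a1)] if $\phi(\cdot,p)$ has a minimizer, there are vectors $g_y$, indexed by the labels with $p_y>0$, such that $\sum_yp_yg_y=0$ and $g_y$ is a subgradient of $\phi(\cdot,y)$ at every minimizer of $\phi(\cdot,p)$;
\item[\rm(a2)] if $\Lambda_u\subseteq D_r$ and $g_y$ is a subgradient of $\phi(\cdot,y)$ at $u$ for each $y$ in a set $T\subseteq[K]$, then for every $r'\in\calR$ there is $w\in\bbR^d$ such that
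\begin{align}
\label{eq:Farkas}
  \langle g_y,w\rangle\le\ell(r',y)-\ell(r,y)\quad\text{for all }y\in T.
\end{align}
\end{itemize}
\end{theorem}
\noindent
Both statements are standard convex analysis, and (a2) is a form of the optimality condition of \citet{finocchiaro2020}.
We use them together.
By (a1), the vectors $g_y$ obtained from one PMF serve all the reports that are optimal there.
By (a2), one vector $w$ serves all the PMFs with disjoint supports that are concentrated at $u$.
This double sharing leads to a low-rank matrix completion problem.

\subsection{Dispersion of Minimizers}
We next give a way to construct calibrated PL surrogates with many minimizers per report.
The surrogate solves $\ell$ together with an auxiliary task $q$, whose answer the labeling function discards.
\begin{theorem}
\label{thm:Disp}
Let $q:\calZ\times[K]\to[0,\infty)$ with $\calZ$ finite, let $\calS\subseteq\calZ\times\calR$ and $e:\calS\to\bbR^d$, and assume for every $p\in\Delta_{K-1}$ that
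\begin{itemize}
\item[\rm(b1)] some $(z,r)\in\calS$ satisfies $q(z,p)=H_q(p)$ and $\ell(r,p)=H_\ell(p)$;
\item[\rm(b2)] there are affine functions $\alpha_{p,1},\ldots,\alpha_{p,K}$ on $\bbR^d$ such that $\sum_yp_y\alpha_{p,y}$ is the constant $H_q(p)+H_\ell(p)$, and $\alpha_{p,y}(e(z,r))\le q(z,y)+\ell(r,y)$ for all $(z,r)\in\calS$ and $y\in[K]$.
\end{itemize}
Then, there are a $d$-dimensional PL surrogate $\phi$ and a measurable labeling function $h$ such that
\begin{align}
\label{eq:Regret}
  \ell(h(u),p)-H_\ell(p)\le|\calS|\{\phi(u,p)-H_\phi(p)\}\quad\text{for all }u\text{ and }p.
\end{align}
In particular, $\dpl(\ell)\le d$.
\end{theorem}
\noindent
The principle that one may embed a refinement of the task is due to \citet{finocchiaro2024}, and linear bounds like \eqref{eq:Regret} for PL surrogates are due to \citet{frongillo2021}.
We give a direct proof, with a labeling function similar to that of \citet{cao2025}.

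The following theorem takes the estimation of a few moments as the auxiliary task.
\begin{theorem}
\label{thm:Moment}
Let $\psi:[K]\to\bbR^k$ and $\mu(p):=\sum_yp_y\psi(y)$.
Assume that $\calR$ is the disjoint union of $\calR_0$ and $\calR_1\neq\emptyset$, where
\begin{itemize}
\item[\rm(c1)] for each $r\in\calR_0$, the loss $\ell(r,y)$ is an affine function of $\psi(y)$;
\item[\rm(c2)] the sets $\mu(D_r)$ for $r\in\calR_1$ are pairwise disjoint.
\end{itemize}
Then, $\dpl(\ell)\le k+1$.
\end{theorem}
\noindent
The loss vectors of $\calR_1$ may have any rank.
The first $k$ coordinates identify the only report of $\calR_1$ that can be optimal, and the last coordinate tests that report.
This is in the spirit of conditional elicitation \citep{emmer2015}, but here the two stages form a single jointly convex loss.

\subsection{Analysis for a Special Instance: Least-Squares Line Selection}
\label{sec:Line}
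Let $m\ge2$ and $K=2m$, and identify the labels with the pairs $(a,b)\in[m]\times\{0,1\}$.
The task is to choose, from a finite list, a line that predicts $b$ from $a$.
With $N:=12m^3$, define the set of lines
\begin{align}
  \calF:=\Bigl\{a\mapsto\frac13+\frac{i+ja}{N}\Bigm| i\in[2m^3],\ j\in[2m^2]\Bigr\}.
\end{align}
There are $4m^5$ lines, and they take values in $[1/3,2/3]$ on $[m]$.
Their graphs all lie in the grid
\begin{align}
  \calV:=[m]\times\Bigl\{\frac13+\frac{i}{N}\Bigm| i\in[4m^3]\Bigr\},
\end{align}
which has only $4m^4$ points.
This is the grid configuration of incidence geometry used by \citet{elekes2002}.

Fix $\eta\in(0,1]$ and $\theta=(\theta_{f,a})\in[-1,1]^{\calF\times[m]}$, and let $\epsilon:=\eta^2/(32N^2)$.
The reports are the lines in
\begin{align}
  \calG:=\{(f+f')/2\mid f,f'\in\calF\}\cup\{f+\eta,\,f-\eta\mid f\in\calF\}\supseteq\calF,
\end{align}
together with a perturbed copy $f^*$ of each $f\in\calF$.
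Their number is at most $28m^5<K^5$.
The task loss $\ell=\ell_{\theta,\eta}$ is
\begin{align}
\label{eq:LineLoss}
\begin{split}
  \ell(g,(a,b))&:=(b-g(a))^2\quad\text{for }g\in\calG,\\
  \ell(f^*,(a,b))&:=(b-f(a))^2+\epsilon\{\eta+\theta_{f,a}(b-f(a))\}\quad\text{for }f\in\calF.
\end{split}
\end{align}
It is non-negative, because
\begin{align}
\label{eq:Positive}
  x^2+\epsilon(\eta+\theta_{f,a}x)\ge\epsilon\eta-\epsilon^2/4>0\quad\text{for all }x\in\bbR.
\end{align}

\begin{theorem}
\label{thm:Line}
For every even $K\ge4$, it holds that
\begin{itemize}
\item[\rm(d1)] $\dcvx(\ell_{\theta,\eta})\le\dpl(\ell_{\theta,\eta})\le5$ for all $\theta$ and $\eta$;
\item[\rm(d2)] for almost every $\theta$ and all sufficiently small $\eta$ (depending on $\theta$), any $d$-dimensional surrogate with multiplicity at most $M$ for $\ell_{\theta,\eta}$ satisfies $dM\ge K/2$, and in particular $\demb(\ell_{\theta,\eta})\ge K/2$;
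\item[\rm(d3)] for $\eta=1/4$, there is $\theta\in\{-1,1\}^{\calF\times[m]}$ such that $\demb(\ell_{\theta,\eta})>K/32$.
\end{itemize}
\end{theorem}
\noindent
The reason for (d1) is that four moments of $(a,b)$ reveal which perturbed copy, if any, deserves to be examined.
For (d2), consider the $m$ PMFs under which $a$ is fixed and $b$ has mean $f(a)$.
The line $f$ is optimal at all of them, so an embedding sends them to one point.
Theorem~\ref{thm:Conc} then expresses each $\theta_{f,a}$, up to $3\eta$, as the inner product of a vector attached to the line $f$ and a vector attached to the grid point $(a,f(a))$.
Since grid points are much fewer than lines, the vector of a typical line must have room for all $m$ of its perturbations.

The statement (d3) shows that the linear gap needs no extreme numerical precision.
In that case, the values of $512N^3\ell$ are integers of size $O(K^9)$.

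\subsection{Analysis for a Special Instance: Classification with Rejection}
Dimension $2$ is the first one not covered by the result of \citet{finocchiaro2020}.
Let $K\ge4$ be even, and let $\bar{y}:=K+1-y$ be the mirror image of the label $y$.
We consider classification with a reject option $0$, in which mirroring the label is the most serious error:
$\calR=\{0\}\cup[K]$ and
\begin{align}
  \ell_{\rm rej}(0,y):=1,\qquad
  \ell_{\rm rej}(j,y):=\begin{cases}0&\text{if }j=y,\\ 7&\text{if }j=\bar{y},\\ 4&\text{otherwise},\end{cases}
  \quad\text{for }j\in[K].
\end{align}
\begin{theorem}
\label{thm:Reject}
It holds that
\begin{itemize}
\item[\rm(e1)] $\dcvx(\ell_{\rm rej})\le\dpl(\ell_{\rm rej})\le2$;
\item[\rm(e2)] any $d$-dimensional surrogate with multiplicity at most $M$ for $\ell_{\rm rej}$ satisfies $13^dM\ge K/2$, and in particular $\demb(\ell_{\rm rej})\ge\log_{13}(K/2)$.
\end{itemize}
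\end{theorem}

Theorems~\ref{thm:Line} and \ref{thm:Reject} and \eqref{eq:Chain} give the following answer to the question of Section~\ref{sec:Policy}.
\begin{corollary}
\label{cor:Main}
For even $K\ge4$, let $E(d,K)$ be the largest embedding dimension of a task with $K$ labels and $\dcvx\le d$.
Then, $E(d,K)\ge\log_{13}(K/2)$ for every $d\ge2$, and $K/2\le E(d,K)\le K-1$ for every $d\ge5$.
The same bounds hold with $\dpl$ in place of $\dcvx$.
\end{corollary}

\section{Conclusion and Future Works}
\label{sec:Conclusion}
We studied the relation between the embedding dimension and the convex calibration dimension through the concentration of minimizers at knots.
First, the agreement of the two quantities in dimension one is exceptional, since the embedding dimension is unbounded among tasks with a two-dimensional calibrated surrogate (Theorem~\ref{thm:Reject}).
Second, from dimension five on, the embedding dimension can be within a factor of two of its general upper bound (Theorem~\ref{thm:Line}).
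Third, PL surrogates with several minimizers per report attain these low dimensions (Theorems~\ref{thm:Disp} and \ref{thm:Moment}).
Thus, even a linear lower bound for embeddings of a task does not rule out a calibrated PL surrogate of constant dimension.

We have not determined the order of $E(d,K)$ for $d=2,3,4$, and our results do not compare $\dpl$ with $\dcvx$.
The perturbations in Theorem~\ref{thm:Line} come from counting arguments and are not explicit.
Also, we have not optimized the constants in our surrogates, which matter for their finite-sample behavior.
We leave these points for further study.

\appendix
\section{Proofs of Theorems}
\label{sec:Proof}

\paragraph{Proof of Theorem~\ref{thm:Conc}}
We use the sum rule for subgradients and Farkas' lemma.
\begin{proof}
\textbf{Proof of (a1)~}
Let $u_0$ be a minimizer.
The functions $\phi(\cdot,y)$ are finite and convex, so they have subgradients $g_y$ at $u_0$ with $\sum_yp_yg_y=0$.
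For any other minimizer $u$, the non-negative numbers $\phi(u,y)-\phi(u_0,y)-\langle g_y,u-u_0\rangle$ have $p$-average zero.
Hence they vanish when $p_y>0$.
For these $y$, the affine minorant of $\phi(\cdot,y)$ given by $g_y$ is tight at $u$, so $g_y$ is a subgradient at $u$.

\textbf{Proof of (a2)~}
If \eqref{eq:Farkas} has no solution, Farkas' lemma gives a PMF $p$ supported in $T$ with $\sum_yp_yg_y=0$ and $\ell(r',p)<\ell(r,p)$.
The equality shows $p\in\Lambda_u$, and the inequality shows $p\notin D_r$.
This contradicts $\Lambda_u\subseteq D_r$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:Disp}}
The surrogate is a maximum of finitely many of the functions in (b2).
\begin{proof}
For $s=(z,r)\in\calS$, let $\tilde\ell(s,y):=q(z,y)+\ell(r,y)$.
By (b1), $\tilde{H}(p):=\min_{s\in\calS}\tilde\ell(s,p)$ equals $H_q(p)+H_\ell(p)$.
Let $P$ be the finite set of all vertices of the decision regions of $\tilde\ell$, and define
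\begin{align}
  \phi(u,y):=\max_{p\in P}\alpha_{p,y}(u).
\end{align}
By (b2), $\phi(e(s),y)\le\tilde\ell(s,y)$ for all $s$ and $y$, so $H_\phi\le\tilde{H}$.
Also by (b2), $\phi(u,p)\ge\tilde{H}(p)$ for all $u$ and all $p\in P$.
Both sides of this inequality are affine in $p$ on each decision region of $\tilde\ell$, so it extends to all $p\in\Delta_{K-1}$.
Thus $H_\phi=\tilde{H}$.
Taking point masses for $p$ shows $\phi\ge0$.

Fix $u$.
Since $\min_p\max_s\{\phi(u,p)-\tilde\ell(s,p)\}\ge0$, the minimax theorem gives a PMF $\lambda$ on $\calS$ such that
\begin{align}
\label{eq:Mix}
  \phi(u,y)\ge\sum_{s\in\calS}\lambda_s\tilde\ell(s,y)\quad\text{for all }y\in[K].
\end{align}
Let $U_s$ be the set of $u$ for which \eqref{eq:Mix} holds with some $\lambda$ satisfying $\lambda_s\ge1/|\calS|$.
These sets are closed and cover $\bbR^d$.
Define $h(u):=r$, where $s=(z,r)$ is the first element of $\calS$, in a fixed order, with $u\in U_s$.
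Then $h$ is measurable, and
\begin{align}
  \phi(u,p)-H_\phi(p)\ge\sum_{s'\in\calS}\lambda_{s'}\{\tilde\ell(s',p)-\tilde{H}(p)\}
  \ge\frac{\tilde\ell(s,p)-\tilde{H}(p)}{|\calS|}
  \ge\frac{\ell(r,p)-H_\ell(p)}{|\calS|}.
\end{align}
This is \eqref{eq:Regret}, which implies calibration because $\calR$ is finite.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:Moment}}
We apply Theorem~\ref{thm:Disp} with a heavily weighted squared loss as $q$.
\begin{proof}
Let $B>0$ be an upper bound on $\ell$.
The sets $C_r:=\mu(D_r)$ for $r\in\calR_1$ are compact and disjoint.
Choose $\rho>0$ so that any two non-empty ones are at Euclidean distance at least $6\rho$.
The distance to an empty set is taken to be $+\infty$.
Let $\calZ\subset\bbR^k$ be a finite set that has a point within distance $\rho$ of every point of $\mu(\Delta_{K-1})$.
With $c:=B/\rho^2$, define
\begin{align}
  q(z,y):=c\|z-\psi(y)\|^2,\qquad
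  \calS:=(\calZ\times\calR_0)\cup\{(z,r)\in\calZ\times\calR_1\mid\dist(z,C_r)\le\rho\}.
\end{align}
One has
\begin{align}
\label{eq:qRegret}
  q(z,p)-H_q(p)=c\|z-\mu(p)\|^2-c\min_{z'\in\calZ}\|z'-\mu(p)\|^2.
\end{align}
If $z\in\calZ$ is nearest to $\mu(p)$ and $r$ is optimal at $p$, then $(z,r)\in\calS$.
Thus (b1) holds.

For $r\in\calR_0$, let $v_r\in\bbR^k$ be the slope of the affine function in (c1).
Define $e:\calS\to\bbR^k\times\bbR$ by
\begin{align}
  e(z,r):=\begin{cases}(v_r-2cz,\,0)&\text{if }r\in\calR_0,\\ (-2cz,\,1)&\text{if }r\in\calR_1.\end{cases}
\end{align}
Fix $p$, and let $r_p\in\calR_1$ minimize $\dist(\mu(p),C_r)$.
Define
\begin{align}
\begin{split}
  \alpha_{p,y}(w,t):={}&H_q(p)+H_\ell(p)+c\Bigl\{\|\psi(y)\|^2-\sum_{y'}p_{y'}\|\psi(y')\|^2\Bigr\}\\
  &+\langle w,\psi(y)-\mu(p)\rangle+t\{\ell(r_p,y)-\ell(r_p,p)\}.
\end{split}
\end{align}
The $p$-average of these affine functions is $H_q(p)+H_\ell(p)$.
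For $(z,r)\in\calS$, expanding the square in $q$ gives
\begin{align}
\label{eq:Slack}
  q(z,y)+\ell(r,y)-\alpha_{p,y}(e(z,r))
  =\{q(z,p)-H_q(p)\}+\{\ell(r,p)-H_\ell(p)\}+J,
\end{align}
where $J=0$ if $r\in\calR_0$, and
$J=\{\ell(r,y)-\ell(r,p)\}-\{\ell(r_p,y)-\ell(r_p,p)\}$ if $r\in\calR_1$.

If $r\in\calR_0\cup\{r_p\}$, then $J=0$ and \eqref{eq:Slack} is non-negative.
Otherwise $J\ge-2B$, and
\begin{align}
  2\dist(\mu(p),C_r)\ge\dist(\mu(p),C_r)+\dist(\mu(p),C_{r_p})\ge6\rho.
\end{align}
Since $\dist(z,C_r)\le\rho$, this gives $\|z-\mu(p)\|\ge2\rho$.
Then \eqref{eq:qRegret} is at least $3c\rho^2=3B$, and \eqref{eq:Slack} is again non-negative.
Thus (b2) holds with $d=k+1$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:Line}}
We prove the upper bound first, and then derive a factorization of $\theta$ from which both lower bounds follow.
\begin{proof}
\textbf{Proof of (d1)~}
We apply Theorem~\ref{thm:Moment} with $\psi(a,b):=(a,a^2,b,ab)$, $\calR_0:=\calG$, and $\calR_1:=\{f^*\mid f\in\calF\}$.
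The condition (c1) holds because $b^2=b$ and every $g\in\calG$ is affine in $a$.

Suppose that (c2) fails.
Then there are distinct $f,f'\in\calF$ and PMFs $p\in D_{f^*}$ and $p'\in D_{(f')^*}$ with $\mu(p)=\mu(p')$.
Let $\bbE$ and $\Pr$ refer to $(a,b)\sim p$.
For $g\in\calG$, let $Q(g):=\ell(g,p)$, which equals $\ell(g,p')$ by (c1).
The perturbation in \eqref{eq:LineLoss} is at least $-\epsilon$, so the optimality of $f^*$ at $p$ and of $(f')^*$ at $p'$ gives
\begin{align}
\label{eq:NearOpt}
  \max\{Q(f),Q(f')\}\le Q(g)+\epsilon\quad\text{for all }g\in\calG.
\end{align}
With $g=(f+f')/2$, this yields
\begin{align}
  \tfrac12\bbE[(f(a)-f'(a))^2]=Q(f)+Q(f')-2Q(g)\le2\epsilon.
\end{align}
The values of $f-f'$ are integer multiples of $1/N$, and $f-f'$ vanishes at no more than one $a$.
Hence there is $a_0\in[m]$ with
\begin{align}
  \Pr(a\neq a_0)\le4\epsilon N^2=\eta^2/8\le\eta/8.
\end{align}
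Next, $Q(f\pm\eta)=Q(f)\mp2\eta\,\bbE[b-f(a)]+\eta^2$.
Thus \eqref{eq:NearOpt} with $g=f\pm\eta$ yields
\begin{align}
  |\bbE[b-f(a)]|\le\frac\eta2+\frac{\epsilon}{2\eta}\le\frac{5\eta}{8}.
\end{align}
Combining the last two bounds, one has
\begin{align}
  \bbE[\theta_{f,a}(b-f(a))]
  =\theta_{f,a_0}\bbE[b-f(a)]+\bbE[(\theta_{f,a}-\theta_{f,a_0})(b-f(a))]
  \ge-\frac{5\eta}8-\frac{2\eta}8>-\eta.
\end{align}
This means $\ell(f^*,p)>\ell(f,p)$, which contradicts $p\in D_{f^*}$.
Therefore (c2) holds, and $\dpl(\ell)\le4+1$.

\textbf{Factorization of $\theta$~}
Let $\phi$ be a $d$-dimensional surrogate with multiplicity at most $M$.
We show that there are vectors $\xi_v\in\bbR^d$ for $v\in\calV$, vectors $w_{f,i}\in\bbR^d$ for $(f,i)\in\calF\times[M]$, and a map $\iota:\calF\times[m]\to[M]$ such that
\begin{align}
\label{eq:Factor}
  \bigl|\langle\xi_{(a,f(a))},w_{f,\iota(f,a)}\rangle-\theta_{f,a}\bigr|\le3\eta
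  \quad\text{for all }(f,a)\in\calF\times[m].
\end{align}

For $v=(a,c)\in\calV$, let $p^v$ be the PMF with mass $c$ at $(a,1)$ and mass $1-c$ at $(a,0)$.
For $g\in\calG$, one has $\ell(g,p^v)=c(1-c)+(c-g(a))^2$.
For $f\in\calF$, one has $\ell(f^*,p^v)>c(1-c)$, by \eqref{eq:Positive} with $x=c-f(a)$.
It follows that $p^{(a,f(a))}\in D_f$ for all $f\in\calF$ and $a\in[m]$.
It also follows that $f$ is the only optimal report at $\frac1m\sum_ap^{(a,f(a))}$, so $f$ is essential.
Hence $D_f=\Lambda_{u_{f,1}}\cup\cdots\cup\Lambda_{u_{f,M}}$ for some points $u_{f,i}$, where repetitions are allowed.
Choose $\iota(f,a)$ so that $p^{(a,f(a))}$ lies in the level set of $u_{f,\iota(f,a)}$.

Let $v=(a,c)$ lie on the graph of some line of $\calF$.
Then $\phi(\cdot,p^v)$ has a minimizer, and (a1) gives vectors with $cg_{(a,1)}+(1-c)g_{(a,0)}=0$.
Put $\xi_v:=g_{(a,1)}-g_{(a,0)}$.
Then, for $b=0,1$, the vector $g_{(a,b)}=(b-c)\xi_v$ is a subgradient of $\phi(\cdot,(a,b))$ at every minimizer of $\phi(\cdot,p^v)$.
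In particular, the same $\xi_v$ serves all the lines through $v$.
For the other $v\in\calV$, put $\xi_v:=0$.

Fix $(f,i)$.
Apply (a2) with $u=u_{f,i}$, $r=f$, $r'=f^*$, and $T=\{(a,b)\mid\iota(f,a)=i\}$, and write the resulting vector as $\epsilon w_{f,i}$.
Then
\begin{align}
  (b-f(a))\bigl\{\langle\xi_{(a,f(a))},w_{f,i}\rangle-\theta_{f,a}\bigr\}\le\eta\quad\text{for all }(a,b)\in T.
\end{align}
The factor $b-f(a)$ is at least $1/3$ for $b=1$ and at most $-1/3$ for $b=0$.
This proves \eqref{eq:Factor}.

\textbf{Proof of (d2)~}
Fix positive integers $d$ and $M$ with $dM\le m-1$, and fix a map $\iota$.
The $m|\calF|$ inner products in \eqref{eq:Factor} are polynomials in the coordinates of the vectors $\xi_v$ and $w_{f,i}$.
Since $d<m$ and $m|\calV|=|\calF|$, the number of these coordinates is
\begin{align}
  d|\calV|+dM|\calF|<|\calF|+(m-1)|\calF|=m|\calF|.
\end{align}
There are more polynomials than variables, so the polynomials are algebraically dependent.
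Hence the array of inner products always lies in the zero set of a fixed non-zero polynomial on $\bbR^{\calF\times[m]}$.

Let $W$ be the union of these zero sets over the finitely many choices of $(d,M,\iota)$.
It is a closed set of Lebesgue measure zero, and it depends on neither $\theta$ nor $\eta$.
Take $\theta\notin W$, and take $\eta$ so that $3\eta$ is less than the distance from $\theta$ to $W$ in the maximum norm.
Then \eqref{eq:Factor} is impossible when $dM\le m-1$.
Therefore $dM\ge m=K/2$.

\textbf{Proof of (d3)~}
We use the counting method of \citet{alon1985}.
By the theorem of \citet{warren1968}, $s$ real polynomials of degree at most $D$ in $n\le s$ variables take at most $(4eDs/n)^n$ sign patterns in $\{-1,1\}^s$.

The claim is trivial for $m<16$, so let $m\ge16$ and $d:=\lfloor m/16\rfloor$.
Suppose that $\theta$ has entries $\pm1$ and $\demb(\ell_{\theta,1/4})\le d$.
After padding the vectors with zeros, \eqref{eq:Factor} holds in dimension $d$ with $M=1$.
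Since $3\eta<1$, the array $\theta$ is a sign pattern of a fixed family of $s:=m|\calF|$ quadratic polynomials in
\begin{align}
  n:=d(|\calV|+|\calF|)\le2d|\calF|\le s/8
\end{align}
variables.
The bound $(8es/n)^n$ is increasing in $n$ for $n\le s$, so there are at most $(64e)^{s/8}<2^s$ such arrays.
Any other $\theta\in\{-1,1\}^s$ satisfies $\demb(\ell_{\theta,1/4})\ge d+1>K/32$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:Reject}}
The auxiliary task here is a strictly convex variant of median estimation. We write $\ell=\ell_{\rm rej}$.
\begin{proof}
\textbf{Proof of (e1)~}
For integers $z$, define
\begin{align}
  q(z,y):=49K|z-3y|+\tfrac72z^2,\qquad
  \delta_y(z):=q(z+1,y)-q(z,y)=\pm49K+\tfrac72(2z+1),
\end{align}
where the sign is $+$ exactly when $z\ge3y$.
Note that $\delta_y(z+1)-\delta_y(z)\ge7$.
Write $\delta_p:=\sum_yp_y\delta_y$.
Let
\begin{align}
  \calZ:=\{3,4,\ldots,3K\},\qquad
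  \calS:=(\calZ\times\{0\})\cup\{(3j,j)\mid j\in[K]\},
\end{align}
and let $e(z,0):=(z,0)$ and $e(3j,j):=(3j,1)$.

If a report $j\in[K]$ is optimal at $p$, then $4(1-p_j)\le\ell(j,p)\le1$, so $p_j\ge3/4$.
In this case $\delta_p(3j)>49K/2>0$ and $\delta_p(3j-1)<-49K/2+21K<0$.
Hence $3j$ minimizes $q(\cdot,p)$.
If instead the report $0$ is optimal, it can be paired with any minimizer in $\calZ$.
Thus (b1) holds.

Fix any $p$.
Since $\delta_p(2)<0<\delta_p(3K)$, there is $z_p\in\calZ$ with $\delta_p(z_p-1)\le0\le\delta_p(z_p)$, and it minimizes $q(\cdot,p)$.
Choose $\tau\in[0,1]$ so that the slopes $\sigma_y:=\tau\delta_y(z_p-1)+(1-\tau)\delta_y(z_p)$ satisfy $\sum_yp_y\sigma_y=0$.
Since $\delta_y$ increases by at least $7$ at each step,
\begin{align}
\label{eq:Strict}
  q(z,y)-q(z_p,y)-\sigma_y(z-z_p)\ge\begin{cases}0&\text{for all }z\in\calZ,\\ 7&\text{if }|z-z_p|\ge2.\end{cases}
\end{align}
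Let $j_p\in[K]$ be the unique label with $|3j_p-z_p|\le1$, and define
\begin{align}
  \alpha_{p,y}(z,t):=q(z_p,y)+\sigma_y(z-z_p)+H_\ell(p)+t\{\ell(j_p,y)-\ell(j_p,p)\}.
\end{align}
The $p$-average of these functions is $H_q(p)+H_\ell(p)$.
From \eqref{eq:Strict} and $H_\ell(p)\le\min\{1,\ell(j_p,p)\}$, one has
\begin{align}
\begin{split}
  \alpha_{p,y}(z,0)&\le q(z,y)+\ell(0,y)\quad\text{for }z\in\calZ,\\
  \alpha_{p,y}(3j_p,1)&\le q(3j_p,y)+\ell(j_p,y),\\
  \alpha_{p,y}(3j,1)&\le q(3j,y)-7+\ell(j_p,y)\le q(3j,y)+\ell(j,y)\quad\text{for }j\neq j_p.
\end{split}
\end{align}
Thus (b2) holds, and Theorem~\ref{thm:Disp} gives $\dpl(\ell)\le2$.

\textbf{Proof of (e2)~}
The report $0$ is the only optimal one at the uniform PMF, so it is essential.
For $k\in[K/2]$, let $p^k$ have mass $6/7$ at $k$ and mass $1/7$ at $\bar{k}$.
At $p^k$, the reports $k$ and $\bar{k}$ have expected losses $1$ and $6$, and the other labels have expected loss $4$.
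Hence $p^k\in D_0$.
By the bound on the multiplicity, there are $u\in\bbR^d$ and $A\subseteq[K/2]$ such that $|A|\ge K/(2M)$ and $p^k\in\Lambda_u\subseteq D_0$ for all $k\in A$.

By (a1), for each $k\in A$ there is a vector $g_k$ such that $g_k$ and $-6g_k$ are subgradients at $u$ of $\phi(\cdot,k)$ and $\phi(\cdot,\bar{k})$, respectively.
For $j\in A$, apply (a2) with $r=0$, $r'=j$, and $T=\{k,\bar{k}\mid k\in A\}$.
The resulting vector $w_j$ satisfies
\begin{align}
  \langle g_j,w_j\rangle=-1,\qquad
  -\tfrac12\le\langle g_k,w_j\rangle\le3\quad\text{for }k\in A\setminus\{j\}.
\end{align}
The $|A|$ vectors $(\langle g_k,w_j\rangle)_{k\in A}$ lie in a subspace of $\bbR^A$ of dimension at most $d$.
In the maximum norm, they have length at most $3$ and mutual distances at least $1/2$.
Within that subspace, the open balls of radius $1/4$ around them are disjoint and lie in the ball of radius $13/4$ around the origin.
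Comparing volumes gives $|A|\le13^d$, and hence $13^dM\ge K/2$.
\end{proof}

\end{document}
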